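# Sharp Limits of Spectral Degeneration in Causal Attention under Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the singular values of causal attention can be when every score lies in a fixed interval $[-B,B]$ and the context length $\ell$ tends to infinity. For a diagonal score model, Li and Yao proved the harmonic bound $\sigma_j\ge 1/(3j)$. We allow every score orientation. With unrestricted head dimension, the minimum of $j\sigma_j$ at $j\approx\ell^\theta$, $0<\theta<1$, converges to $\kappa_B(1-\theta)/\theta$ for a variational constant $\kappa_B$. The harmonic bound therefore holds below a critical exponent $\theta_B$ and fails above it, and $\theta_B\to6/(6+\pi)$ as $B\to0$. At $j\sim\alpha\ell$, $0<\alpha<1$, the minimum of $\sigma_j$ is $\ell^{-1-\alpha/(2-2\alpha)+o(1)}$. At $j\approx\ell^\theta$ we also find the order of the minimum for a prescribed head dimension $d$. It is $\log\ell/(j\,d^{1/3})$ for $d\le(\log\ell/\log\log\ell)^3$, and $1/j$ for $d\ge(\log\ell)^{3+\varepsilon}$. Each lower bound is matched by a construction.

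## 1 Introduction

A decoder Transformer (Vaswani et al., 2017) mixes tokens through causal attention. From queries and keys of head dimension $d$, it forms the scores $S=QK^\top/\sqrt d$ and the matrix $A=\mathrm{softmax}_{\rm row}(S+M)$, where the mask $M$ removes future positions. The singular values of $A$ measure how many token directions the layer transmits at a given accuracy.

Li and Yao (2026) analyze these singular values in a canonical model, where $S$ is replaced by the diagonal matrix of its singular values. They show that the bulk degenerates to zero and that the mask slows this process. In their model,
$$\sigma_j(A)\ge\frac1{3j},\qquad 1\le j\le\ell. \tag{1}$$
They also point out that the orientation of $S$ can change the spectrum. It is thus unclear how much of (1) is forced by the mask and how much comes from the diagonal model.

In this paper, we answer this question for scores with bounded entries by minimizing $\sigma_j(A)$ over all such scores. The eigenvalues of $A$ are then always harmonic up to constants. The singular values are far more sensitive, and an arbitrarily small fixed score range changes their order of magnitude.

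**From volume to degeneration.** Triangularity forces the product of $\sigma_j(A)/t$, taken over the singular values above $t$, to be large. Bounded scores cannot remove this volume, but they can pack it into fewer directions. With unrestricted head dimension, the packing is limited by the Frobenius norm of $A$. With small head dimension, it is limited by the normalized nuclear norm of $(e^{S_{ij}})$, which is at most $\exp(O(d^{1/3}))$. We construct scores that reach both limits.

**Main contributions.** For fixed $B>0$ and $\ell\to\infty$, we prove the following.

- With unrestricted head dimension, we find the least number of singular values above $t$, including its leading constant, when $t\to0$ and $\ell t\to\infty$. This locates the exponent at which (1) stops holding for all bounded scores.
- In the same class, we show that (1) fails by a power of $\ell$ at proportional indices, and we determine the power.
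- For every head dimension, we determine the least count up to constant factors when $t$ is small and $t\ge\ell^{-\theta}$, with $\theta<1$ fixed. The dependence on $d$ is a cube root, which saturates at $d=(\log(1/t))^{3+o(1)}$.

## 2 Related work

**Spectra of attention.** Dong et al. (2021) study rank collapse across layers. Nait Saada et al. (2025) and Hayase et al. (2026) describe the spectrum of a single random unmasked layer. The closest work is Li and Yao (2026, Theorem 4). Besides (1), it shows that a bounded canonical bulk has $O_B(t^{-2}\log\ell)$ singular values above a fixed $t$. These results concern particular score models. We know of no earlier sharp lower bound on individual singular values over all bounded causal scores.

**Low-rank approximation.** Bounded scores force diffuse attention rows (Veličković et al., 2024). Alman and Song (2023) approximate attention with bounded entries through polynomial expansion of the exponential. We use such an expansion together with the standard rank bound for entrywise powers (see Alon, 2009). Sui et al. (2026) bound an approximation rank in the maximum row $\ell_1$ norm. Their exponent is sharp at fixed interaction rank and tolerance, and their theorem does not cover a full causal mask.

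**Triangular matrices.** Our tools are the inequality of Weyl (1949), its converse by Horn (1954), Macaev's estimate for triangular truncation (Gohberg and Krein, 1970), and real mutually unbiased bases (Calderbank et al., 1997). Horn's theorem gives no useful control of individual entries. Our constructions realize extremal spectra with positive, comparable entries, and one of them does so with scores of low rank.

## 3 Main result

### 3.1 Setup

For $S\in\mathbb R^{\ell\times\ell}$, the causal attention matrix $A=A(S)$ is
$$A_{ij}=\frac{e^{S_{ij}}\,\mathbf 1_{\{j\le i\}}}{z_i},\qquad z_i=\sum_{r\le i}e^{S_{ir}}.$$

**Assumption 1 (Bounded scores).** For a constant $B>0$ independent of $\ell$, the score matrix belongs to
$$\mathcal S(\ell,d,B)=\{S\in\mathbb R^{\ell\times\ell}:\ \operatorname{rank}S\le d,\ \ |S_{ij}|\le B\text{ for all }i,j\}.$$

These are exactly the matrices $QK^\top/\sqrt d$ of head dimension $d$ with entries in $[-B,B]$. Write $N_X(t)=\#\{j:\sigma_j(X)>t\}$, and define
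$$N^*(t;d)=\min_{S\in\mathcal S(\ell,d,B)}N_{A(S)}(t),\qquad \sigma_j^*(d)=\min_{S\in\mathcal S(\ell,d,B)}\sigma_j(A(S)).$$
We omit $d$ when it is unrestricted, that is, when $d=\ell$. The minimizer may depend on $t$ or $j$, and
$$\sigma_j^*(d)\le t\iff N^*(t;d)<j. \tag{2}$$

Put $R=e^{2B}$ and $L=\log(1/t)$. The *log-volume* of $X$ above $t$ is
$$V_X(t)=\sum_j\log^+\frac{\sigma_j(X)}t=\int_t^\infty N_X(s)\,\frac{ds}s .$$
Let $\mathcal T_n$ be the set of lower triangular $n\times n$ matrices with entries in $[1,R]$ below the diagonal and in $[\frac12,R]$ on it. Define
$$\nu_n(\tau)=\min_{T\in\mathcal T_n}V_T(\tau),\qquad \omega_B=\sup_{n\ge1,\ \tau>0}\frac{\tau\,\nu_n(\tau)}n,\qquad \kappa_B=\frac{2\omega_B}{R}.$$

### 3.2 The singular-value floor

**Theorem 1 (Floor of Causal Attention).** Under Assumption 1 with unrestricted head dimension, the following hold.

1. **Counting law.** As $t\to0$ and $\ell t\to\infty$,
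$$N^*(t)=(\kappa_B+o(1))\,\frac{\log(\ell t)}{t\log(1/t)}.$$
2. **Singular-value profile.** If $\ell\to\infty$ and $\log j/\log\ell\to\theta\in(0,1)$, then
$$j\,\sigma_j^*\longrightarrow\kappa_B\,\frac{1-\theta}\theta .$$
3. **The constant.** We have $1/e\le e^{2B}\kappa_B\le2/\pi$, and $\kappa_B\to2/\pi$ as $B\to0$.

Comparing the profile with $1/3$ gives the range in which (1) extends to all bounded scores.

**Corollary 1 (Range of the Harmonic Bound).** Let $\theta_B=3\kappa_B/(1+3\kappa_B)$. Fix $\theta\in(0,1)$, let $j=\lceil\ell^\theta\rceil$, and let $\ell$ be sufficiently large. If $\theta<\theta_B$, then $\sigma_j(A)\ge1/(3j)$ for every $S$ with entries in $[-B,B]$. If $\theta>\theta_B$, this fails for some such $S$. Moreover,
$$\lim_{B\to0}\theta_B=\frac6{6+\pi}\approx0.656.$$

At proportional indices, the floor is no longer of harmonic order.

**Theorem 2 (Proportional Indices).** Under Assumption 1 with unrestricted head dimension, if $\ell\to\infty$ and $j/\ell\to\alpha\in(0,1)$, then
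$$\sigma_j^*=\ell^{-1-\frac{\alpha}{2(1-\alpha)}+o(1)}.$$

For example, the least possible median singular value is $\ell^{-3/2+o(1)}$ for every $B>0$, although all eigenvalues are at least $1/(R\ell)$.

### 3.3 Head dimension

Define
$$\xi=\min\Big\{d^{1/3},\ \frac{L}{\log(ed)}\Big\},\qquad \Lambda=\xi\log\frac{ed}{\xi^3}.$$
Thus $\Lambda=d^{1/3}$ whenever $d^{1/3}\log(ed)\le L$.

**Theorem 3 (Cube-Root Law).** Under Assumption 1, fix $\theta\in(0,1)$.

1. **Counting law.** There is $t_0=t_0(B,\theta)>0$ such that, uniformly over $d\ge1$ and $\ell^{-\theta}\le t\le t_0$,
$$N^*(t;d)=\Theta_{B,\theta}\Big(\frac{\log\ell}{t\,\Lambda}\Big).$$
2. **Singular-value profile.** For $j=\lceil\ell^\theta\rceil$, fixed $\varepsilon>0$ and sufficiently large $\ell$,
$$\sigma_j^*(d)=\begin{cases}\Theta_{B,\theta}\Big(\dfrac{\log\ell}{j\,d^{1/3}}\Big),&1\le d\le(\log\ell/\log\log\ell)^3,\\[2mm] \Theta_{B,\theta,\varepsilon}(1/j),&d\ge(\log\ell)^{3+\varepsilon}.\end{cases}$$

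In the first range, the order $1/j$ can be improved by the factor $\log\ell/d^{1/3}$ and by no more. In the second range, which includes polylogarithmic head dimensions, it cannot be improved.

### 3.4 Zero scores versus extremal scores

Without a mask, zero scores give attention of rank one, so no such floor exists. With the mask, they give the Cesàro matrix. As $t\to0$ and $\ell t\to\infty$, its count is
$$N_{A(0)}(t)\sim\frac{\log(\ell t)}{\pi t}; \tag{3}$$
see Remark 1. In the same regime, the counts compare as follows.

| Scores | Least number of singular values above $t$ |
|---|---|
| Zero | $\sim\pi^{-1}\,t^{-1}\log(\ell t)$ |
| Bounded, with $d^{1/3}\log(ed)\le L$ and $t\ge\ell^{-\theta}$ | $\Theta\big(d^{-1/3}\,t^{-1}\log(\ell t)\big)$ |
| Bounded, unrestricted $d$ | $\sim\kappa_BL^{-1}\,t^{-1}\log(\ell t)$ |

Appendix A discusses the scope of these results, and Appendices B–E contain the proofs.

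## 4 Conclusion

Under bounded scores, the causal mask forces a definite log-volume, and the head dimension controls how few directions can carry it. This determines where the harmonic bound of the canonical model persists, where it can be strengthened, and where it fails. A closed form for $\kappa_B$ and the leading constant in Theorem 3 remain open.

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
- Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.
- I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
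- T. Hayase, B. Collins and R. Karakida. Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. *AISTATS*, 2026. arXiv:2510.06685.
- A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. Amer. Math. Soc.* 5, 1954.
- Y. Jiang, W. W. Hager and J. Li. The geometric mean decomposition. *Linear Algebra Appl.* 396, 2005.
- M. Li and J. Yao. Spectral degeneration of self-attention under isotropic score geometry. *NeurIPS*, 2026. arXiv:2611.02778.
- T. Nait Saada, A. Naderi and J. Tanner. Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. *ICML*, 2025.
- Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- P. Veličković, C. Perivolaropoulos, F. Barbero and R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104, 2024.
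- H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Natl. Acad. Sci. USA* 35, 1949.

## Appendix A. Scope of the bounded-score model

Our extremal scores are not diagonal, so they do not contradict (1). They are worst-case constructions, and we make no claim that trained or isotropic heads resemble them. Limits in $B$ are taken after the limit in $\ell$.

Assumption 1 excludes diverging spikes. However, changing $k$ rows of $S$ arbitrarily changes $N_A(t)$ by at most $k$. The lower bounds in Theorems 1 and 2 therefore also cover the canonical model with a fixed number of spikes and a bounded bulk.

## Appendix B. Preliminaries

Let $J_n$ be the all-ones matrix. Let $\operatorname{tril}X$ keep the entries of $X$ on and below the diagonal, and put $\Delta_n=\operatorname{tril}J_n$. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Constants $c,C$ may depend on $B$ and $\theta$.

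We use the standard inequalities $\sigma_j(PXP')\le\|P\|\sigma_j(X)\|P'\|$ and
$$N_{X+Y}(s+t)\le N_X(s)+N_Y(t),\qquad s,t\ge0,$$
where $N_Y(0)=\operatorname{rank}Y$. Under Assumption 1, $1/(Ri)\le A_{ij}\le R/i$ for $j\le i$. Since rows sum to one,
$$\|A\|_{\rm F}^2\le\Phi:=R(1+\log\ell). \tag{4}$$

We also use four published results.

- **(P1) Weyl (1949).** The product of the moduli of any $r$ eigenvalues of a square matrix is at most $\sigma_1\cdots\sigma_r$.
- **(P2) Horn (1954); see also Jiang et al. (2005).** Positive numbers $\mu_1,\dots,\mu_b$ with product one are the singular values of a real lower triangular matrix with unit diagonal.
- **(P3) Kerdock bases (Calderbank et al., 1997).** If $w\ge2b$ is a power of $4$, there are orthogonal matrices $O_1,\dots,O_b\in\mathbb R^{w\times w}$ such that all entries of $O_aO_{a'}^\top$ are $\pm w^{-1/2}$ whenever $a\ne a'$.
- **(P4) Macaev's weak-type estimate (Gohberg and Krein, 1970).** There is an absolute constant $C_0$ such that $N_{\operatorname{tril}X}(s)\le C_0\|X\|_*/s$ for every square matrix $X$ and every $s>0$.

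The real form of (P2) follows by induction. Relabel so that $\mu_1\ge1\ge\mu_2$. The matrix $\begin{pmatrix}1&0\\y&\mu_1\mu_2\end{pmatrix}$ with $y^2=(\mu_1^2-1)(1-\mu_2^2)$ has singular values $\mu_1,\mu_2$. Then apply the induction hypothesis to $\mu_1\mu_2,\mu_3,\dots,\mu_b$, using orthogonal transformations of the last $b-1$ coordinates.

Finally, recall the classical formula $\sigma_j(\Delta_n)=\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}$. These values lie in $[\frac12,n]$ and have product one, so
$$V_{\Delta_n}(\tau)\le n\log\max\{2,1/\tau\}. \tag{5}$$
For $j=o(n)$, the formula gives $\sigma_j(\Delta_n)\sim n/(\pi(j-\frac12))$ uniformly. With Stirling's formula, this yields
$$N_{\Delta_n}(\tau)\sim V_{\Delta_n}(\tau)\sim\frac n{\pi\tau}\qquad(\tau\to\infty,\ n/\tau\to\infty). \tag{6}$$

## Appendix C. Lower bounds in Theorems 1 and 2

**Lemma 1 (Superadditivity).** If $X$ is block lower triangular with square diagonal blocks $X_h$, then $V_X(t)\ge\sum_hV_{X_h}(t)$.

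*Proof.* Multiply on both sides by block diagonal orthogonal matrices that put each $X_h$ in singular-value form. The result is lower triangular, and its eigenvalues are the singular values of the blocks. Apply (P1) to those exceeding $t$, and use $V_X(t)=\max_{r\ge0}\sum_{j\le r}\log(\sigma_j(X)/t)$. ∎

**Lemma 2 (The constant).** If $\tau\to\infty$ and $n/\tau\to\infty$, then $\tau\nu_n(\tau)/n\to\omega_B$. Moreover, $1/(2e)\le\omega_B\le1/\pi$, and $\omega_B\to1/\pi$ as $B\to0$.

*Proof.* Fix $n_0$ and $\tau_0$. For $T\in\mathcal T_{n_0m}$, consider the isometry $P=I_{n_0}\otimes\mathbf 1_m/\sqrt m$. The matrix $P^\top TP/m$ consists of the averages of the $m\times m$ blocks of $T$. Each diagonal average is at least $\frac12$, so this matrix lies in $\mathcal T_{n_0}$. Hence $V_T(m\tau_0)\ge\nu_{n_0}(\tau_0)$.

Taking $m=\lceil\tau/\tau_0\rceil$ and applying Lemma 1 gives
$$\nu_n(\tau)\ge\Big\lfloor\frac n{n_0m}\Big\rfloor\nu_{n_0}(\tau_0).$$
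Thus $\liminf\tau\nu_n(\tau)/n\ge\tau_0\nu_{n_0}(\tau_0)/n_0$. Taking the supremum over $n_0,\tau_0$ proves convergence to $\omega_B$.

Since $\Delta_n\in\mathcal T_n$, (6) gives $\omega_B\le1/\pi$. The choice $n=1$, $\tau=1/(2e)$ gives $\omega_B\ge1/(2e)$.

If $n(R-1)\le\frac12$, every $T\in\mathcal T_n$ satisfies $\|T-\Delta_n\|\le1$. For $\sigma\ge\tau+1$ we have $(\sigma-1)/\tau\ge\sigma/(\tau+1)$, so $\nu_n(\tau)\ge V_{\Delta_n}(\tau+1)$. Consequently $\liminf_{B\to0}\omega_B\ge\tau V_{\Delta_n}(\tau+1)/n$ for all $n$ and $\tau$. Now apply (6). ∎

This proves Theorem 1(3).

**Lemma 3 (Volume forced by the mask).** As $t\to0$ and $\ell t\to\infty$, uniformly under Assumption 1,
$$V_A(t)\ge\Big(\frac{\omega_B}R-o(1)\Big)\frac{\log(\ell t)}t .$$

*Proof.* Set $p_1=\lceil t^{-1}\sqrt{\log(\ell t)}\rceil$ and $p_{h+1}=\lceil(1+\sqrt t)p_h\rceil$. The interval $(p_h,p_{h+1}]$ has length $n_h\sim\sqrt t\,p_h$, uniformly in $h$. The number of these intervals contained in $[1,\ell]$ is $(1+o(1))\log(\ell t)/\sqrt t$.

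The corresponding diagonal block of $A$ is $DT$. Here $T=\operatorname{tril}(e^{S_{ij}+B})\in\mathcal T_{n_h}$, and $D$ is diagonal with entries at least $1/(Rp_{h+1})$. The log-volume of the block is therefore at least $\nu_{n_h}(\tau_h)$, where $\tau_h=Rp_{h+1}t$.

Uniformly in $h$, we have $\tau_h\to\infty$ and $n_h/\tau_h\sim1/(R\sqrt t)\to\infty$. Lemma 2 gives $\nu_{n_h}(\tau_h)\sim\omega_B/(R\sqrt t)$. Sum over $h$ using Lemma 1. ∎

**Remark 1 (Zero scores).** When $S=0$, each of these blocks is $D\Delta_{n_h}$ with $D_{ii}\sim1/p_h$. By (6), it has $(1+o(1))/(\pi\sqrt t)$ singular values above $t$, and a final incomplete block has no more. The rest of $A$ has rank at most $p_1$ plus the number of blocks, which is $o(t^{-1}\log(\ell t))$. This proves (3).

**Lower bound in Theorem 1(1).** For $\lambda\ge1$ and $y\ge0$, we have $\log^+y\le\mathbf 1_{\{y>1\}}\log\lambda+y^2/\lambda^2$. By (4),
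$$V_A(t)\le N_A(t)\log\lambda+\frac{\Phi}{t^2\lambda^2}.$$
Take $\lambda=L/\sqrt t$, so that $\log\lambda\sim L/2$. Since $\Phi=R(1+L+\log(\ell t))$, the last term is $o(t^{-1}\log(\ell t))$. Lemma 3 now gives $N_A(t)\ge(\kappa_B-o(1))\log(\ell t)/(tL)$. ∎

**Lower bound in Theorem 2.** Apply the arithmetic–geometric mean inequality to $\sigma_1^2,\dots,\sigma_{j-1}^2$. With (4), it gives
$$(R\ell)^{-\ell}\le\det A\le\Big(\frac\Phi{j-1}\Big)^{(j-1)/2}\sigma_j(A)^{\ell-j+1}.$$
Taking logarithms,
$$\frac{\log\sigma_j(A)}{\log\ell}\ge-\frac{1-\alpha/2}{1-\alpha}-o(1)=-1-\frac{\alpha}{2(1-\alpha)}-o(1).\qquad∎$$

## Appendix D. Constructions for Theorems 1 and 2

We couple copies of a small triangular matrix so that their volume lies in few directions. Unbiased bases then make the coupling entries small.

**Lemma 4 (Packing volume).** Let $T^\circ\in\mathcal T_b$ and $\tau>0$. Let $w\ge2b$ be a power of $4$ such that
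$$G:=\frac{(\sqrt R-1)\sqrt w}{Rb}>1 .$$
Put $n=b^2w$ and $y_j=\log^+(\sigma_j(T^\circ)/\tau)$. There is $T\in\mathcal T_n$, whose diagonal repeats that of $T^\circ$, with
$$\frac{N_T(\tau)}n\le\frac2b+\frac1b\sum_{j=1}^b\frac{y_j}{y_j+\log G}\le\frac2b+\frac{V_{T^\circ}(\tau)}{b\log G}.$$

*Proof.* Write the singular value decomposition $T^\circ=\sum_j\sigma_ju_jv_j^\top$, and let $\rho_j=\lceil by_j/(y_j+\log G)\rceil\le b$. If $y_j=0$, set $H_j=I_b$. Otherwise, (P2) gives a unit lower triangular $H_j$ with $b-\rho_j$ singular values equal to $e^{-y_j}$ and $\rho_j$ singular values equal to $e^{y_j(b-\rho_j)/\rho_j}\le G$.

The matrix $Y=\sum_j\sigma_jH_j\otimes u_jv_j^\top$ is block lower triangular, with $b\times b$ blocks $Y_{aa'}$ and $Y_{aa}=T^\circ$. It has the same singular values as $\bigoplus_j\sigma_jH_j$. Hence
$$N_Y(\tau)\le\sum_j\rho_j,\qquad\|Y\|\le GRb=(\sqrt R-1)\sqrt w .$$

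With $O_a$ from (P3), define $\widehat Y$ by the blocks
$$\widehat Y_{aa'}=O_aO_{a'}^\top\otimes Y_{aa'}. \tag{7}$$
Conjugation by $\operatorname{diag}(O_a\otimes I_b)$ shows that $\widehat Y$ has the singular values of $Y$, each repeated $w$ times.

Partition $\widehat Y$ into $b\times b$ cells. The diagonal cells equal $T^\circ$, and the cells above them vanish. Entries of the cells below them have modulus at most $\sqrt R-1$. Set
$$T=\widehat Y+\sqrt R\,(\Delta_{bw}-I_{bw})\otimes J_b .$$
The lower cells now have entries in $[1,2\sqrt R-1]\subset[1,R]$, so $T\in\mathcal T_n$. The added matrix has rank at most $bw$. Therefore $N_T(\tau)\le bw+w\sum_j\rho_j$, which gives the claim. ∎

**Assembling blocks.** Let $0=p_0<p_1<\cdots$. Assign to each interval $(p_h,p_{h+1}]$ a lower triangular matrix $T_h$, indexed by that interval, with entries in $[1,R]$ on and below the diagonal. Set $S_{ij}=\log(T_h)_{ij}-B$ when $j\le i$ both lie in interval $h$, and set $S_{ij}=B$ elsewhere.

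In interval $h$, the visible weights $e^{S_{ij}+B}$ have row sums at least $Rp_h$. The part of these rows of $A$ to the left of the diagonal block has rank at most one. Thus
$$N_A(t)\le p_1+\sum_{h\ge1:\ p_h<\ell}\big(1+N_{T_h}(Rp_ht)\big). \tag{8}$$
If the last interval extends beyond $\ell$, we take the leading $\ell\times\ell$ submatrix. By causality it is the attention matrix of the truncated scores, and truncation does not increase singular values.

**Upper bound in Theorem 1(1).** Let $b=\lceil L^2\rceil$. Choose a power $w$ of $4$ with
$$\frac1{4tL}<n=b^2w\le\frac1{tL}.$$
For small $t$, Lemma 4 applies and $\log G\sim L/2$. Put $p^*=t^{-1}\sqrt{\log(\ell t)}$.

*Early intervals.* While $p_h<p^*$, use intervals of length $n$, so that $p_h=hn$. Take $T_0=\Delta_n$. For $h\ge1$, obtain $T_h$ from Lemma 4 with $T^\circ=\Delta_b$ and threshold $hnt\le Rp_ht$. Its diagonal entries equal one. By (5), its contribution to (8) is at most
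$$\frac{Cn}L\Big(1+\log^+\frac1{hnt}\Big).$$
Comparison with an integral gives $\sum_{h\ge1}\log^+(1/(hnt))\le1/(nt)$. The early intervals, including the term $p_1=n$, therefore contribute
$$O\Big(\frac{p^*}L+\frac1{tL}\Big)=o\Big(\frac{\log(\ell t)}{tL}\Big).$$

*Later intervals.* Fix $\tau>0$, and let $T^\circ\in\mathcal T_b$ minimize $V_{T^\circ}(\tau)$. By the definition of $\omega_B$, we have $V_{T^\circ}(\tau)\le\omega_Bb/\tau$. Lemma 4 gives $T\in\mathcal T_n$ with
$$1+N_T(\tau)\le(2\omega_B+o(1))\frac n{\tau L}.$$
For $p_h\ge p^*$, set $m_h=\lfloor Rp_ht/(\tau+R)\rfloor$ and $p_{h+1}=p_h+nm_h$. Let $T_h$ be $T\otimes J_{m_h}$ with its diagonal $m_h\times m_h$ cells replaced by $\Delta_{m_h}$. Its entries on and below the diagonal lie in $[1,R]$. The replacement changes the matrix by at most $Rm_h$ in norm, so
$$N_{T_h}(Rp_ht)\le N_{T_h}\big(m_h(\tau+R)\big)\le N_T(\tau).$$

Since $m_h\to\infty$ and $nt\to0$, we have $\log(p_{h+1}/p_h)\sim nRt/(\tau+R)$ uniformly. There are at most $(1+o(1))(\tau+R)\log(\ell t)/(nRt)$ later intervals. By (8),
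$$N^*(t)\le(\kappa_B+o(1))\Big(1+\frac R\tau\Big)\frac{\log(\ell t)}{tL}.$$
Since $\tau$ can be arbitrarily large, the upper bound follows. ∎

**Proof of Theorem 1(2) and Corollary 1.** For fixed $x>0$, part (1) gives $N^*(x/j)/j\to\kappa_B(1-\theta)/(x\theta)$. Now use (2). The limit $\kappa_B(1-\theta)/\theta$ is decreasing in $\theta$ and equals $1/3$ at $\theta_B$. Part (3) gives the limit of $\theta_B$. ∎

**Upper bound in Theorem 2.** Fix $0<\gamma<\alpha/(2-2\alpha)$, so that $2\gamma/(2\gamma+1)<\alpha$. Let $b=\lceil\log\ell\rceil$, and choose a power $w$ of $4$ with $\ell/(4b)<n=b^2w\le\ell/b$.

Apply Lemma 4 with $T^\circ=\Delta_b$ and $\tau=\ell^{-\gamma}$. Here $\log G\sim\frac12\log\ell$, and all the exponents $y_1,\dots,y_b$ are $(\gamma+o(1))\log\ell$. Hence
$$N_T(\tau)\le\Big(\frac{2\gamma}{2\gamma+1}+o(1)\Big)n.$$
Use $p_h=hn$ and $T_h=T$ in (8). This gives $N_A(\tau/n)\le\big(\frac{2\gamma}{2\gamma+1}+o(1)\big)\ell<j$. Therefore $\sigma_j^*\le\tau/n=\ell^{-1-\gamma+o(1)}$. Let $\gamma$ increase to $\alpha/(2-2\alpha)$. ∎

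## Appendix E. Proof of Theorem 3

Throughout this appendix, $t$ is sufficiently small. The inequalities $\log x\le x-1$ and $-x\log x\le1/e$ give
$$\xi\le\Lambda\le\min\{3d^{1/3},\,L+2\}. \tag{9}$$
Directly from the definition,
$$\xi=\frac L{\log(ed)}\le d^{1/6}\quad\Longrightarrow\quad\Lambda\ge\frac L2. \tag{10}$$
In particular $\Lambda\ge1$: use (9) if $\xi\ge1$, and (10) otherwise.

### E.1 The lower bound

Define
$$\Gamma=\sum_{r\ge0}\frac{B^r}{r!}\min\Big\{\binom{d+r}r,\frac1t\Big\}^{1/2}\ \ge1 .$$

**Lemma 5 (Few large singular values).** Under Assumption 1, for $\ell\ge2$ and every $s>0$,
$$N_A(s)\le C\log\ell\,\Big(\frac\Gamma s+\frac{\Gamma^2t}{s^2}\Big).$$
Moreover, $\log\Gamma\le C\Lambda$.

*Proof.* For $2^h\le i<2^{h+1}$, let $X_{ij}=e^{S_{ij}}/z_i$ if $j<2^{h+1}$, and let $X_{ij}=0$ otherwise. Then $A=\operatorname{tril}X$. Expand the exponential and write $X=X_1+X_2$, where $X_1$ contains the degrees $r$ with $\binom{d+r}r\le1/t$.

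In row group $h$, the matrix $(S_{ij}^r/z_i)_{j<2^{h+1}}$ has rank at most $\binom{d+r}r$, by counting monomials in $d$ variables. Since $z_i\ge2^he^{-B}$, its Frobenius norm is at most $\sqrt2e^BB^r$. Use $\|\cdot\|_*\le\sqrt{\operatorname{rank}}\,\|\cdot\|_{\rm F}$, and sum over the degrees and the $O(\log\ell)$ row groups. This gives
$$\|X_1\|_*\le C\Gamma\log\ell,\qquad\|X_2\|_{\rm F}^2\le C\Gamma^2t\log\ell .$$
Apply (P4) to $\operatorname{tril}X_1$ and the Frobenius bound to $\operatorname{tril}X_2$, each at threshold $s/2$. This proves the first claim.

For the second claim, the terms of $\Gamma$ with $r\ge d$ sum to at most $e^{2B}$, since $\binom{d+r}r\le4^r$. For $r<d$, we have $\binom{d+r}r\le(2d)^r/r!$. The $r$th term is then at most $(\zeta^r/r!)^{3/2}$, where $\zeta=\max\{4,(2B^2)^{1/3}\}\,d^{1/3}$. There are three cases.

- If $\xi=d^{1/3}$, then $\Lambda=d^{1/3}$ and $\Gamma\le e^{2B}+e^{3\zeta/2}$.
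- If $\xi=L/\log(ed)\le d^{1/6}$, use $\Gamma\le e^{B+L/2}$ and (10).
- Otherwise, $d^{1/6}<\xi=L/\log(ed)<d^{1/3}$. For $r>4\xi$, we have $t^{-1/2}\le(e\xi^6)^{\xi/2}\le e^rr^{3r/4}$. These terms sum to at most $\sum_{r\ge1}(eB)^rr^{3r/4}/r!\le C$. For the other terms, use $\sum_{r\le x}\zeta^r/r!\le(e\zeta/x)^x$ with $x=4\xi\le\zeta$. This gives $\Gamma\le C+(e\zeta/(4\xi))^{6\xi}$.

In each case $\log\Gamma\le C\Lambda$. ∎

Suppose $\ell^{-\theta}\le t\le t_0$. Then $\ell t\ge t^{1-1/\theta}$ is large and $\log(\ell t)\ge(1-\theta)\log\ell$. Split the integral for $V_A(t)$ at $\lambda t$, where $\lambda\ge1$. Lemmas 3 and 5 give
$$c\,\frac{\log\ell}t\le V_A(t)\le N_A(t)\log\lambda+C\,\frac{\log\ell}t\Big(\frac\Gamma\lambda+\frac{\Gamma^2}{\lambda^2}\Big).$$
Take $\lambda$ to be a sufficiently large constant multiple of $\Gamma$. The last term is then at most half the left side, and $\log\lambda\le C\Lambda$. Hence $N_A(t)\ge c\log\ell/(t\Lambda)$. ∎

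### E.2 A block of low score rank

The scores of Appendix D may have high rank. Here we use the fact that exponentiation turns a sum of scores, each depending on its own coordinate, into a tensor product.

**Lemma 6 (Low-rank packing).** For every $d\ge1$, there are $n\le1/t$ and $S^\circ\in\mathcal S(n,d,B)$ with zero diagonal such that $W=(e^{S^\circ_{ij}})$ satisfies
$$\operatorname{rank}W+N_{\operatorname{tril}W}(1)\le\frac{Cn}\Lambda .$$

*Proof.* If $d>L^6$, replace $d$ by $\lceil L^6\rceil$. By (9) and (10), this reduces $\Lambda$ by at most a constant factor. If $\Lambda$ is below a constant depending on $B$, take $n=1$ and $S^\circ=0$. We may therefore assume that $d\le L^6+1$ and that $\Lambda$ is large. By (9), $d$ is large, and hence so is $\xi$.

Fix $\eta\in(0,\frac12]$ with $\eta^{3/2}\le B/(32\sqrt e)$. Set
$$q=\lfloor\eta\xi\rfloor\ge\frac{\eta\xi}2,\qquad b=\lceil\Lambda\rceil,\qquad G=e^{\eta\Lambda/8}.$$
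Let $w$ be the power of $4$ with $d/(16q)<w\le d/(4q)$, and let $n=b^2w^q$. From (9), $q\le d^{1/3}$ and $q\log d\le L/2$, we obtain
$$w\ge2b,\qquad 2qw+b^2\le d,\qquad\frac qw\le\frac{48}\Lambda,\qquad n\le(L+3)^2e^{L/2}\le\frac1t. \tag{11}$$

*Step 1: a coupling with zero diagonal.* Write the singular value decomposition $\Delta_b=\sum_j\sigma_ju_jv_j^\top$. Put
$$x_j=1+2\sigma_j\in[2,4\sigma_j],\qquad\rho_j=\Big\lceil\frac{b\log x_j}{\log G}\Big\rceil.$$
Since $\prod_j\sigma_j=1$, we have $\sum_j\rho_j\le b+b^2\log4/\log G\le Cb$.

Define a $b\times b$ matrix $E_j$ by
$$(E_j)_{aa'}=\begin{cases}x_j^{(a-a')/\rho_j}-x_j^{(a'-a)/\rho_j},&\rho_j\text{ divides }a-a',\\0,&\text{otherwise.}\end{cases}$$
It has zero diagonal and entries of modulus at most $G$. Each residue class modulo $\rho_j$ contributes rank at most two, so $\operatorname{rank}E_j\le2\rho_j$. If $Z$ is the $b\times b$ lower shift, then
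$$I+\operatorname{tril}E_j=(I-x_jZ^{\rho_j})^{-1}-\sum_{m\ge1}x_j^{-m}Z^{m\rho_j}.$$
At least $b-\rho_j$ singular values of $I-x_jZ^{\rho_j}$ are at least $x_j-1$. Its inverse therefore has at most $\rho_j$ singular values above $1/(x_j-1)$. The series has norm at most $1/(x_j-1)$. Since $2/(x_j-1)=1/\sigma_j$, we get $N_{I+\operatorname{tril}E_j}(1/\sigma_j)\le\rho_j$.

Now set
$$F=\sum_j\sigma_jE_j\otimes u_jv_j^\top,\qquad Y=\sum_j\sigma_j(I+\operatorname{tril}E_j)\otimes u_jv_j^\top .$$
The $b\times b$ blocks of $F$ satisfy $F_{aa}=0$ and $\|F_{aa'}\|\le bG$. The matrix $Y$ is block lower triangular, with $Y_{aa}=\Delta_b$ and $Y_{aa'}=F_{aa'}$ for $a>a'$. Moreover,
$$\operatorname{rank}F+N_Y(1)\le3\sum_j\rho_j\le Cb. \tag{12}$$

*Step 2: amplification.* We claim that there are angles $\phi_{r,a}$, for $r\le q$ and $a\le b$, such that
$$\prod_{r=1}^q|\sin(\phi_{r,a}-\phi_{r,a'})|\ge4^{-q}b^{-4}\qquad(a\ne a').$$
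Choose the angles independently and uniformly. A uniform angle satisfies $\mathbb E|\sin\phi|^{-1/2}\le2$, because $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$. By Markov's inequality, each pair fails with probability at most $b^{-2}$. A union bound proves the claim.

Define
$$\beta^{(r)}_{aa'}=\frac B{2q}\sin(\phi_{r,a}-\phi_{r,a'}),\qquad g_{aa'}=\prod_{r=1}^q\big(\sqrt w\,\sinh\beta^{(r)}_{aa'}\big).$$
The choice of $\eta$ gives $B\sqrt w/(8q)\ge\frac B{32}\sqrt{d/q^3}\ge\sqrt{ed/\xi^3}$. For $a\ne a'$, it follows that
$$|g_{aa'}|\ge b^{-4}\Big(\frac{B\sqrt w}{8q}\Big)^q\ge b^{-4}e^{\eta\Lambda/4}=\frac{G^2}{b^4}.$$
Every entry of $F_{aa'}/g_{aa'}$ thus has modulus at most $b^5/G$, which tends to zero as $\Lambda\to\infty$.

*Step 3: the scores.* Index the $n$ positions lexicographically by $(a,\mathbf y,s)\in[b]\times[w]^q\times[b]$. With $O_a$ from (P3), put
$$S^\circ_{(a,\mathbf y,s),(a',\mathbf y',s')}=\sum_{r=1}^q\beta^{(r)}_{aa'}\sqrt w\,(O_aO_{a'}^\top)_{y_ry'_r}+\log\Big(1+\frac{(F_{aa'})_{ss'}}{g_{aa'}}\Big).$$
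The logarithmic term is defined as zero when $a=a'$. In that case the whole score vanishes, because $\beta^{(r)}_{aa}=0$. For $a\ne a'$, the sum has modulus at most $B/2$, and so does the logarithm when $\Lambda$ is large.

Each summand is the entrywise product of a matrix of rank at most $2$ and one of rank at most $w$. The logarithmic term depends only on $(a,s)$ and $(a',s')$. By (11), $\operatorname{rank}S^\circ\le2qw+b^2\le d$. Hence $S^\circ\in\mathcal S(n,d,B)$.

*Step 4: exponentiation.* For $\epsilon=\pm1$, we have $e^{\beta\epsilon}=\cosh\beta+\epsilon\sinh\beta$. For $a\ne a'$, this gives the exact identity
$$W_{aa'}=\bigotimes_{r=1}^q\Big(\cosh\beta^{(r)}_{aa'}\,J_w+\sqrt w\sinh\beta^{(r)}_{aa'}\,O_aO_{a'}^\top\Big)\otimes\Big(J_b+\frac{F_{aa'}}{g_{aa'}}\Big).$$
The block $W_{aa}$ is all ones, and
$$\operatorname{tril}W_{aa}=I_{w^q}\otimes\Delta_b+(\Delta_{w^q}-I_{w^q})\otimes J_b.$$
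Consider the orthogonal projection
$$\Pi=I_b\otimes(I_w-J_w/w)^{\otimes q}\otimes(I_b-J_b/b).$$
Left multiplication by $\Pi$ annihilates every term above that contains a factor $J_w$ or $J_b$.

Let $U_a=O_a^{\otimes q}$. Define $\widehat F_{aa'}=U_aU_{a'}^\top\otimes F_{aa'}$ and $\widehat Y_{aa'}=U_aU_{a'}^\top\otimes Y_{aa'}$. The factors $g_{aa'}$ cancel, leaving
$$\Pi W=\Pi\widehat F,\qquad\Pi\operatorname{tril}W=\Pi\widehat Y .$$
As in (7), the matrices $\widehat F$ and $\widehat Y$ have the singular values of $F$ and $Y$, each repeated $w^q$ times. Also $\operatorname{rank}(I-\Pi)\le n(q/w+1/b)$. By (11) and (12),
$$\operatorname{rank}W+N_{\operatorname{tril}W}(1)\le2n\Big(\frac qw+\frac1b\Big)+Cbw^q\le\frac{Cn}\Lambda.\qquad∎$$

### E.3 The upper bound and the profile

Take $n$, $S^\circ$ and $W$ from Lemma 6. Define
$$p_1=\lceil4e^B/t\rceil,\qquad m_h=\Big\lfloor\frac{p_ht}{2e^B}\Big\rfloor\ge\frac{p_ht}{4e^B},\qquad p_{h+1}=p_h+nm_h .$$
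Label the positions in $(p_h,p_{h+1}]$ by $1,\dots,n$ in order, repeating each label $m_h$ times. Let $S_{ij}$ be the entry of $S^\circ$ at the labels of $i$ and $j$, and set $S_{ij}=0$ if $\min\{i,j\}\le p_1$. Repeating rows and columns does not increase rank. After truncation at $\ell$, as in Appendix D, we have $S\in\mathcal S(\ell,d,B)$.

The diagonal block of $A$ on interval $h$ is
$$D\big((\operatorname{tril}W)\otimes J_{m_h}-I_n\otimes(J_{m_h}-\Delta_{m_h})\big),$$
where $D$ is diagonal and $\|D\|\le e^B/p_h\le t/(2m_h)$. Since $\|J_{m_h}-\Delta_{m_h}\|\le m_h$, this block has at most $N_{\operatorname{tril}W}(1)$ singular values above $t$.

The same rows, restricted to the columns $(p_1,p_h]$, have rank at most $\operatorname{rank}W$. The first $p_1$ columns of $A$ have rank at most $p_1$. Since $p_{h+1}/p_h\ge1+nt/(4e^B)$ and $nt\le1$, there are at most $C\log\ell/(nt)$ intervals. Therefore
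$$N_A(t)\le p_1+\frac{C\log\ell}{nt}\cdot\frac n\Lambda\le\frac{C\log\ell}{t\Lambda}.$$
The last step uses $\Lambda\le L+2\le C\log\ell$. Together with E.1, this proves part (1).

For part (2), apply part (1) with $(1+\theta)/2$ in place of $\theta$. At thresholds $t=\ell^{-\theta+o(1)}$ we have $L\sim\theta\log\ell$.

- If $d\le(\log\ell/\log\log\ell)^3$, then $d^{1/3}\log(ed)\le CL$. Thus $\xi\ge cd^{1/3}$, and (9) gives $\Lambda=\Theta(d^{1/3})$.
- If $d\ge(\log\ell)^{3+\varepsilon}$, then $\xi=L/\log(ed)\le L\le d^{1/(3+\varepsilon)}$. Hence $\Lambda\ge\varepsilon L/(3+\varepsilon)$, and (9) gives $\Lambda=\Theta_{\theta,\varepsilon}(\log\ell)$.

In either case, take $t$ to be a constant multiple of the claimed order of $\sigma_j^*(d)$. Part (1) gives $N^*(t;d)\ge j$ when the constant is small, and $N^*(t;d)<j$ when it is large. The conclusion follows from (2). ∎
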